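\documentclass{amsart}
\usepackage{a4wide,amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\LL}{\mathcal L}
\newcommand{\BB}{\mathcal B}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tt}{(T(t))_{t\ge0}}

\begin{document}

\title[Automatic zero-class admissibility, well-posedness and regularity]{Automatic zero-class admissibility, well-posedness and regularity of linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

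\begin{abstract}
Three properties of the generator of a $C_0$-semigroup on a Hilbert space are studied: that admissibility implies zero-class admissibility, that admissibility implies well-posedness, and that well-posedness implies regularity. The first is characterized for all semigroups. It holds if and only if the generator is similar to a bounded perturbation of a skew-adjoint operator with spectrum $i\Lambda$, where $\Lambda$ is a set of integers of uniform density zero. The other two are characterized for contraction semigroups, up to similarity and exponential rescaling. The criteria involve the logarithmic measure of the radii of the circles on which a first-order resolvent bound fails, and they are sufficient for arbitrary semigroups. For groups all three criteria reduce to counting conditions, which are worked out for several PDEs.
\end{abstract}

\maketitle

\section{Introduction}

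We are concerned with linear systems of the form
\[
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad t\ge0,
\]
whose state space $H$, input space $U$ and output space $Y$ are separable complex Hilbert spaces. The operator $A$ generates a $C_0$-semigroup $\Tt$, and we write $R(s)=(sI-A)^{-1}$. We assume that $C\in\LL(D(A),Y)$ and $B\in\LL(U,H_{-1})$, where $H_{-1}$ is the usual extrapolation space.

\begin{definition}
The operator $C$ is \emph{admissible} if
\[
K_\eta(C):=\sup\{\|CT(\cdot)x\|_{L^2(0,\eta;Y)}:\ x\in D(A),\ \|x\|\le1\}
\]
is finite for all $\eta>0$. It is \emph{zero-class admissible} if moreover $K_\eta(C)\to0$ as $\eta\to0$. The same terms apply to $B$ when $B^*$ has the corresponding property for the adjoint semigroup.
\end{definition}

A \emph{transfer function} of $(A,B,C)$ is a function $G$ on the resolvent set of $A$ such that
\begin{equation}\label{eq:G}
G(s)-G(z)=(z-s)\,CR(s)R(z)B .
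\end{equation}
It is unique up to an additive constant. We use the characterizations of Curtain and Weiss \cite{CW} and of Weiss \cite{We} as definitions.

\begin{definition}
The triple $(A,B,C)$ is \emph{well-posed} if $B$ and $C$ are admissible and $G$ is bounded on some right half-plane. A well-posed triple is \emph{regular} if $G(r)$ has a strong limit as $r\to+\infty$ along the real axis.
\end{definition}

To bring a PDE within the scope of feedback theory one normally proves admissibility, well-posedness and regularity by three separate arguments; see \cite{St,TW14}. Zero-class admissibility is a further refinement, introduced by Xu, Liu and Yung \cite{XLY}. Jacob, Partington and Pott \cite{JPP} observed that it is common in applications, and gave resolvent tests for it. In this paper we ask when these additional properties are consequences of the dynamics alone. That is, we seek the generators $A$ with the following properties, where $U$ and $Y$ are arbitrary.
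\begin{itemize}
\item (ZC) Every admissible observation operator is zero-class admissible.
\item (WP) The triple $(A,B,C)$ is well-posed whenever $B$ and $C$ are admissible.
\item (RG) Every well-posed triple $(A,B,C)$ is regular.
\end{itemize}

None of these is affected by adding a multiple of the identity to $A$, or by passing to an equivalent inner product. We therefore assume throughout that
\begin{equation}\label{eq:norm}
\|T(t)\|\le Me^{-t},\qquad t\ge0 .
\end{equation}
One can arrange $M=1$ whenever some $(e^{-at}T(t))_{t\ge0}$ is similar to a contraction semigroup. This covers dissipative systems, normal semigroups, semigroups with a Riesz basis of eigenvectors, and all $C_0$-groups.

The three properties turn out to be governed by one family of sets. Put
\[
\rho(\lambda)=|\re\lambda|\,\|R(\lambda)\|,\qquad \rho(\lambda)=\infty\ \text{ for }\lambda\in\sigma(A),
\]
and for $L\ge M$ and $\omega\in\RR$ let
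\[
S_L=\{\lambda\in\CC:\rho(\lambda)>L\},\qquad E_\omega=E_\omega(L)=\{|\lambda-i\omega|:\lambda\in S_L\}.
\]
Thus $E_\omega$ consists of the radii of those circles about $i\omega$ on which the bound $\|R(\lambda)\|\le L/|\re\lambda|$ fails somewhere. We write $|E|$ for Lebesgue measure and $\ell(E)=\int_E dr/r$ for logarithmic measure. Consider the conditions
\begin{itemize}
\item (E1) for some $L\ge M$, \ $\sup_{\omega\in\RR}|E_\omega\cap(0,r)|=o(r)$ as $r\to\infty$;
\item (E2) for some $L\ge M$, \ $\sup_{\omega\in\RR}\ell(E_\omega)<\infty$;
\item (E3) for some $L\ge M$, \ $\ell(E_0)<\infty$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $A$ generate a $C_0$-semigroup on $H$ satisfying \eqref{eq:norm}.
\begin{enumerate}
\item {\rm(ZC)} is equivalent to {\rm(E1)}, and it forces $A$ to generate a group.
\item {\rm(E2)} implies {\rm(WP)}. If $M=1$, the two are equivalent.
\item {\rm(E3)} implies {\rm(RG)}. If $M=1$, the two are equivalent.
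\end{enumerate}
In each of the three equivalences it suffices to test the property with scalar inputs and outputs.
\end{theorem}

No normality, compactness or basis property is assumed, and the spectrum may be empty. For groups the three conditions become elementary (Corollary \ref{cor:groups}). We leave open whether the necessity of (E2) and (E3) extends to $M>1$.

Several sufficient conditions for well-posedness and regularity are known. They restrict the combined unboundedness of $B$ and $C$ (see \cite{St}), or impose growing spectral gaps on a collocated second-order system (see \cite{GL}). We know of no earlier characterization of (ZC), (WP) or (RG). In \cite{XLY} and \cite{HO} the group property is derived from zero-class admissibility together with exact observability and a hypothesis on the residual spectrum; Theorem \ref{thm:main} involves neither of these additional hypotheses. Automatic improvements of $L^1$- and $L^\infty$-admissibility were recently found in \cite{PS,APS}. By the first part of the theorem, the $L^2$ situation is much more rigid.

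The closest precedents for the second and third parts lie in function theory. Radial limits of Blaschke subproducts, and of functions in scalar model spaces, were studied by Frostman \cite{Fr}, Ahern and Clark \cite{AC} and Cohn \cite{Co}. The uniform version of Frostman's condition occurs in the work of Hru\v s\v cev and Vinogradov \cite{HV}. Conditions (E3) and (E2) may be regarded as operator versions of Frostman's condition and of its uniform form. The main new difficulty is that a large resolvent provides only approximate eigenvectors, of a fixed accuracy, and arbitrarily many of these must be combined in one scalar system. This is achieved in Proposition \ref{prop:real}.

Section \ref{sec:prelim} collects facts on resolvents and groups. Section \ref{sec:zc} deals with (ZC). In Section \ref{sec:suff} we prove the sufficiency of (E2) and (E3) and discuss examples. The systems which establish their necessity are constructed in Section \ref{sec:counter}.

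\section{Resolvent estimates and groups}\label{sec:prelim}

Let $\CC_+$ be the open right half-plane. By \eqref{eq:norm}, an admissible $C$ has a finite norm $\|C\|_\ad:=\sup_\eta K_\eta(C)$, and we put $\|B\|_\ad=\|B^*\|_\ad$. The admissible operators form Banach spaces under these norms. Taking Laplace transforms gives the Weiss conditions
\begin{equation}\label{eq:weiss}
\|CR(s)\|\le\frac{m}{\sqrt{\re s}},\qquad \|R(s)B\|\le\frac{m}{\sqrt{\re s}},\qquad s\in\CC_+,
\end{equation}
with $m=\|C\|_\ad$ and $m=\|B\|_\ad$ respectively. Since $R(s)=R(s+1)(I+R(s))$, both functions are also bounded on $\CC_+$, and hence so is $G'(s)=-CR(s)^2B$. The transfer function of a well-posed triple is therefore bounded on all of $\CC_+$.

The set $S_L$ is open, and by \eqref{eq:norm} it lies in $\{\re\lambda<-\frac12\}$. Thus $E_\omega$ is an open subset of $(\frac12,\infty)$. It decreases as $L$ increases. The Neumann series shows that
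\begin{equation}\label{eq:neumann}
\rho(\lambda)\le L\quad\text{and}\quad|\mu-\lambda|\le\frac{|\re\lambda|}{2L}\qquad\text{imply}\qquad\rho(\mu)\le3L .
\end{equation}
In particular, if $\mu\in S_{3L}$, then $S_L$ contains the disc of radius $|\re\mu|/(3L)$ about $\mu$.

The next two facts are known; see \cite{Liu} and \cite{Ha}. We recall the short proofs.

\begin{lemma}\label{lem:group}
\begin{enumerate}
\item If $R(\lambda)$ exists and is bounded on a left half-plane, then $A$ generates a group.
\item If $A$ generates a group, then for an equivalent inner product
\begin{equation}\label{eq:decomp}
A=A_0+Q,\qquad A_0=\sum_{n\in\Lambda}inP_n ,
\end{equation}
where $Q$ is bounded, $\Lambda\subseteq\ZZ$, and the $P_n$ are nonzero, mutually orthogonal projections with sum $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By the Gearhart--Pr\"uss theorem \cite{Pr}, $e^\lambda\notin\sigma(T(1))$ whenever $R$ exists and is bounded on $\lambda+2\pi i\ZZ$. Hence $0$ is at worst an isolated point of $\sigma(T(1))$. On the corresponding spectral subspace the semigroup has growth bound $-\infty$, so there the resolvent is entire and bounded. By Liouville's theorem that subspace is trivial, and $T(1)$ is invertible.

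(2) For $\langle x,y\rangle_1=\int_0^1\langle T(t)x,T(t)y\rangle\,dt$ we have $2\re\langle Ax,x\rangle_1=\|T(1)x\|^2-\|x\|^2$, which is a bounded form. So $A$ differs by a bounded operator from the generator of a unitary group. Use the spectral theorem to round the spectrum of that generator to $i\ZZ$.
\end{proof}

We say that $\Lambda\subseteq\ZZ$ has \emph{uniform density zero} if
\[
N_\Lambda(r):=\sup_{n\in\ZZ}\#(\Lambda\cap[n,n+r])=o(r),\qquad r\to\infty .
\]

\begin{proposition}\label{prop:compare}
Suppose that $A$ has the form \eqref{eq:decomp}. Then {\rm(E1)} holds if and only if $\Lambda$ has uniform density zero. Moreover, for each sufficiently large $L$,
\[
\ell(E_\omega)\asymp\sum_{n\in\Lambda}\frac1{1+|n-\omega|},
\]
with constants independent of $\omega$.
\end{proposition}

\begin{proof}
If $\dist(\lambda,i\Lambda)$ is large, the Neumann series gives $\|R(\lambda)\|\lesssim\dist(\lambda,i\Lambda)^{-1}$. Hence, for large $L$, the set $S_L$ lies within a bounded distance of $i\Lambda$.

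Conversely, let $n\in\Lambda$, and suppose that $\rho\le3L$ on the disc $|\lambda-in|\le d$, where $d\ge2$. Then $\|R(\lambda)\|\lesssim(1+|\re\lambda|)^{-1}$ on this disc. For a unit vector $x$ in the range of $P_n$ we have
\[
R(\lambda)x=\frac{x+R(\lambda)Qx}{\lambda-in}.
\]
Integration over the boundary circle gives $1\lesssim d^{-1}\log d$, which is false for large $d$. So $S_{3L}$ meets a disc of fixed radius about $in$. By \eqref{eq:neumann}, $S_L$ contains a disc of radius $1/(6L)$ at a bounded distance from $in$.

Consequently $E_\omega$ lies within a bounded distance of $\{|n-\omega|:n\in\Lambda\}$, and it contains an interval of fixed length within a bounded distance of each of these numbers. These intervals have bounded overlap, and all bounds are uniform in $\omega$. Since $E_\omega\subseteq(\frac12,\infty)$, both assertions follow.
\end{proof}

\section{Equivalent conditions for automatic zero-class admissibility}\label{sec:zc}

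The following result contains the first part of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:zc}
For a $C_0$-semigroup on $H$ normalized by \eqref{eq:norm}, the following are equivalent:
\begin{enumerate}
\item {\rm(ZC)} holds;
\item every admissible $c\in\LL(D(A),\CC)$ is zero-class admissible;
\item for an equivalent inner product, $A$ has the form \eqref{eq:decomp} with $\Lambda$ of uniform density zero;
\item {\rm(E1)} holds.
\end{enumerate}
\end{theorem}

The main implication is (2) $\Rightarrow$ (3), for which we need two lemmas. Let
\[
\nu(\eta)=\sup\{K_\eta(c):\ c\in\LL(H,\CC),\ \|c\|_\ad\le1\}.
\]
We shall use that $\|cS\|_\ad\le\|c\|_\ad\|S\|$ if $S$ is bounded and commutes with the semigroup.

\begin{lemma}\label{lem:uniform}
If every admissible functional is zero-class admissible, then $\nu(\eta)\to0$ as $\eta\to0$.
\end{lemma}

\begin{proof}
Otherwise there are $\delta>0$, $\eta_n\to0$ and bounded functionals $c_n$ with $\|c_n\|_\ad\le1$ and $K_{\eta_n}(c_n)>2\delta$. Put $a_n=\eta_n^{-1/2}$ and $d_n=c_n(I-a_nR(a_n))$, so that $\|d_n\|_\ad\le1+M$. By \eqref{eq:weiss},
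\[
K_{\eta_n}(c_n-d_n)\le M\sqrt{\eta_na_n}\to0,\qquad \|d_nR(1)\|=\|c_nR(a_n)AR(1)\|\to0 .
\]
In particular $K_{\eta_n}(d_n)\ge\delta$ for large $n$.

Define $\Psi_n:H\to L^2(0,\infty)$ by $\Psi_nx=d_nT(\cdot)x$. Each $\Psi_n$ is Hilbert--Schmidt, because $d_n$ is bounded. Since $\|d_nR(1)\|\to0$, we have $\Psi_nx\to0$ for $x\in D(A)$. Also $\Psi_n^*u\to0$ for $u\in C_c^1(0,\infty)$, since $\int\overline{u(t)}T(t)\,dt$ maps $H$ boundedly into $D(A)$. Thus $\Psi_n$ and $\Psi_n^*$ tend to zero strongly. By the compactness of each $\Psi_n$ we may pass to a subsequence such that
\[
\sum_n\|d_nR(1)\|<\infty,\qquad \|\Psi_k\Psi_n^*\|+\|\Psi_k^*\Psi_n\|\le4^{-\max(k,n)}\quad(k\ne n).
\]
By the Cotlar--Stein lemma, $d=\sum_nd_n\in\LL(D(A),\CC)$ is admissible, with output map $\Psi=\sum_n\Psi_n$. If $\chi_n$ denotes multiplication by the indicator function of $(0,\eta_n)$, then
\[
(1+M)K_{\eta_n}(d)\ge\|\chi_n\Psi\Psi_n^*\chi_n\|\ge\delta^2-\sum_{k\ne n}4^{-\max(k,n)}\longrightarrow\delta^2 .
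\]
So $d$ is not zero-class admissible, a contradiction.
\end{proof}

\begin{lemma}\label{lem:density}
Let $\Lambda\subseteq\ZZ$ and $\gamma\ge1$. Suppose that for each $n\in\Lambda$ there is a unit vector $x_n\in D(A)$ with $\|(A-inI)x_n\|\le\gamma$. Then $N_\Lambda(r)\lesssim r\,\nu(1/(4r))^2$ for large $r$, with a constant depending only on $M$ and $\gamma$.
\end{lemma}

\begin{proof}
Put $\tau=1/(12M\gamma)$, choose a nonnegative $\phi\in C_c^\infty(0,\tau)$ of integral one, and let $J_n=\int\phi(t)e^{-int}T(t)\,dt$. In what follows the sums run over $\Lambda\cap[n_0,n_0+r]$, which has $N$ elements, say. For signs $\theta_n=\pm1$ define
\[
c=\sum\theta_n\langle J_n\,\cdot\,,x_n\rangle,\qquad x=\sum\theta_nJ_nx_n=\int\phi(t)T(t)\Big(\sum\theta_ne^{-int}x_n\Big)dt .
\]
Parseval's identity gives $\|x\|\lesssim\sqrt N$. For $f\in H$ we have
\[
cT(t)f=\int\langle T(t+t')f,p(t')\rangle\,dt',\qquad p(t')=\phi(t')\sum\theta_ne^{int'}x_n .
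\]
The Fourier transform of $p$ is bounded in norm by $\sup_\xi\sum_{n\in\ZZ}|\hat\phi(\xi-n)|$, and $\|T(\cdot)f\|_{L^2}\le M\|f\|$. Hence $\|c\|_\ad\lesssim1$ by Plancherel's theorem.

The average of $cT(t)x$ over all choices of signs is $g(t)=\sum\langle J_n^2T(t)x_n,x_n\rangle$. From $\|e^{-int}T(t)x_n-x_n\|\le M\gamma t$ we see that the $n$th term differs from $e^{int}$ by at most $\frac14$ when $t\le\tau$. Thus $|g(t)|\ge N/2$ for $t\le1/(4r)\le\tau$. Taking norms in $L^2(0,1/(4r))$, we obtain $N/\sqrt r\lesssim\nu(1/(4r))\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zc}]
(1) $\Rightarrow$ (2) is trivial.

(2) $\Rightarrow$ (3). By Lemma \ref{lem:uniform} we can fix $\eta$ with $\nu(\eta)\le\frac12$. As $\|c\|_\ad\le K_\eta(c)+\|cT(\eta)\|_\ad$, we have
\[
\|cT(\eta)\|_\ad\ge\tfrac12\|c\|_\ad,\qquad c\in\LL(H,\CC).
\]
Define $\sigma_0$ by $e^{-\sigma_0\eta}=\frac14$. Let $\re\lambda\le-\sigma_0$ and $c=\langle\cdot,y\rangle$ with $y\in D(A^*)$. The identity $T(\eta)-e^{\lambda\eta}I=(A-\lambda I)\int_0^\eta e^{\lambda(\eta-t)}T(t)\,dt$ gives
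\[
\tfrac14\|c\|_\ad\le\frac{M^2}{|\re\lambda|}\,\|(\bar\lambda I-A^*)y\| .
\]
With $s=1+i\im\lambda$ we have $c=c(\lambda I-A)R(s)+(s-\lambda)cR(s)$, and therefore
\[
\|y\|\le M\|(\bar\lambda I-A^*)y\|+(1+|\re\lambda|)\|c\|_\ad\le M_1\|(\bar\lambda I-A^*)y\|,
\]
where $M_1$ does not depend on $\lambda$. Thus $\lambda I-A$ is surjective on the half-plane $\re\lambda\le-\sigma_0$, and $\|R(\lambda)\|\le M_1$ at each of its points which is not an eigenvalue.

By Lemmas \ref{lem:uniform} and \ref{lem:density}, the points $-\sigma_0+in$, $n\in\ZZ$, cannot all be eigenvalues. The resolvent set therefore meets the half-plane, and by the uniform bound and connectedness it contains the half-plane. Lemma \ref{lem:group} now yields \eqref{eq:decomp}. Lemma \ref{lem:density}, applied to unit vectors in the ranges of the $P_n$, shows that $\Lambda$ has uniform density zero.

(3) $\Rightarrow$ (1). We work with the inner product of \eqref{eq:decomp}. If $C$ is admissible, then the operators $CP_n=CR(1+in)(I-Q)P_n$ are uniformly bounded. Choose a nonnegative $\chi\in C_c^\infty(\RR)$ with $\chi\ge1$ on $[0,1]$. For finite sums $x=\sum P_nx$ and $\eta\le1$, Schur's test gives
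\[
\int_0^\eta\|Ce^{tA_0}x\|^2dt\le\Big(\sup_n\sum_{k\in\Lambda}\eta\,|\hat\chi(\eta(k-n))|\Big)\sum_n\|CP_nx\|^2\lesssim\eta N_\Lambda(1/\eta)\|x\|^2 .
\]
So $C$ is zero-class admissible for $A_0$. The formula $T(t)x=e^{tA_0}x+\int_0^te^{(t-t')A_0}QT(t')x\,dt'$ and Minkowski's inequality show that passing from $A_0$ to $A$ multiplies $K_\eta(C)$ by at most $1+\eta\|Q\|\sup_t\|T(t)\|$.

(3) $\Leftrightarrow$ (4). In view of Proposition \ref{prop:compare} and Lemma \ref{lem:group}, we need only show that (E1) makes the resolvent bounded on a left half-plane. For all large $\sigma$ and all $\omega$, (E1) provides $t\notin E_\omega$ with $\sigma<t<\sigma+\sigma/(2L)$. Then $\rho(-t+i\omega)\le L$, and \eqref{eq:neumann} gives $\rho(-\sigma+i\omega)\le3L$.
\end{proof}

\section{Sufficient conditions for well-posedness and regularity}\label{sec:suff}

The implications (E2) $\Rightarrow$ (WP) and (E3) $\Rightarrow$ (RG) are immediate from the next theorem. It uses only the Weiss conditions on $B$ and $C$.

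\begin{theorem}\label{thm:suff}
Assume \eqref{eq:norm}, and let $B$ and $C$ satisfy \eqref{eq:weiss} with a constant $m$. Suppose that $L\ge M$, $\omega\in\RR$ and $\ell(E_\omega(L))<\infty$. Then $D=\lim_{r\to\infty}G(r)$ exists in the operator norm, and
\[
\|G(r+i\omega)-D\|\le c_L\,m^2\,\ell(E_\omega(L)),\qquad r\ge0,
\]
where $c_L$ depends only on $L$.
\end{theorem}

\begin{proof}
We take $m=1$. Implied constants depend only on $L$. On $\CC_+$ we have $\|G'(z)\|\le1/\re z$. In particular $G(r+i\omega)-G(r)\to0$, so after replacing $A$ by $A-i\omega I$ we may assume that $\omega=0$. Write $E=E_0$.

If $\re z<0$ and $\rho(z)\le3L$, the resolvent identity gives $\|R(z)B\|\le(1+6L)\|R(-\bar z)B\|$. By \eqref{eq:G} it follows that $\|G(z)-G(-\bar z)\|\le2(1+6L)$. Integrating $G'$ along a horizontal and a vertical segment in $\CC_+$, we obtain
\begin{equation}\label{eq:osc}
\|G(z)-G(p)\|\lesssim1+\Big|\log\frac{|\re z|}{\re p}\Big|
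\end{equation}
whenever $p\in\CC_+$, $\re z\ne0$, $\rho(z)\le3L$ and $|\im z-\im p|\le2\re p$.

For $r\ge0$, and $t>0$ such that the circle $|z|=t$ misses $\sigma(A)$, define
\[
I_r(t)=\frac1{2\pi i}\int_{|z|=t}\frac{G(z)-G(r)}{z-r}\,dz .
\]
The integrand is analytic on the resolvent set. Clearly $I_r(t)=0$ for $t\le\frac12$, and $I_r(t)\to0$ as $r\to\infty$ for fixed $t$.

\emph{Step 1.} We claim that, for $t\notin E$,
\begin{align}
I_r(t)&=G(\max(r,t))-G(r)+O(1),\label{eq:I1}\\
I_r(t)+G(r)&=I_0(t)+G(0)+O(r/t)\qquad\text{if }t>2r.\label{eq:I2}
\end{align}
By \eqref{eq:osc}, the mean of $\|G(z)-G(t)\|$ over $|z|=t$ is $O(1)$. If $r\notin[t/2,2t]$, then $|z-r|\ge t/2$ on this circle, and both formulae follow on writing the numerator as $(G(z)-G(t))+(G(t)-G(r))$. If $r\in[t/2,2t]$, the integrand has norm at most $2/r$ where $|z-r|\le r/2$, and at most $2\|G(z)-G(r)\|/r$ elsewhere. Then $I_r(t)=O(1)$ by \eqref{eq:osc}, and \eqref{eq:I1} again holds.

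\emph{Step 2.} Let $(t_1,t_2)$ be a component of $E$; it is bounded, as $\ell(E)<\infty$. We claim that
\begin{equation}\label{eq:jump}
\|I_r(t_2)-I_r(t_1)\|\lesssim\log(t_2/t_1),\qquad r\ge0 .
\end{equation}
Put $h=2L(t_2-t_1)/t_1$. If $h\ge\frac12$, then \eqref{eq:I1} bounds the left-hand side by $\log(t_2/t_1)+O(1)$, which suffices.

Suppose that $h<\frac12$. Since $t_1\notin E$, \eqref{eq:neumann} shows that $\rho(te^{i\vartheta})\le3L$ when $t_1\le t\le t_2$ and $|\cos\vartheta|\ge h$. By Cauchy's theorem, $I_r(t_2)-I_r(t_1)$ is the sum of the corresponding integrals over the boundaries of the two boxes
\[
\Delta_\pm=\{te^{i\vartheta}:\ t_1\le t\le t_2,\ |\cos\vartheta|\le h,\ \pm\sin\vartheta>0\}.
\]
On $\Delta_\pm$ we have $|z-r|\ge t_1/2$. In particular $r\notin\Delta_\pm$, so we may replace $G(r)$ in the numerator by $G(p_\pm)$, where $p_\pm=ht_1\pm it_1$. The estimate \eqref{eq:osc} applies almost everywhere on $\partial\Delta_\pm$ and gives
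\[
\int_{\partial\Delta_\pm}\|G(z)-G(p_\pm)\|\,|dz|\lesssim ht_1 .
\]
Hence the left-hand side of \eqref{eq:jump} is $O(h)$, and $h\lesssim\log(t_2/t_1)$.

\emph{Step 3.} Let $t\notin E$. The compact set $\{|\lambda|:\lambda\in\sigma(A)\}\cap[0,t]$ is covered by finitely many components of $E$, and $I_r$ is locally constant on the rest of $(0,t]$. So $I_r(t)$ is the sum of the increments $I_r(t_2)-I_r(t_1)$ over the components of $E$ contained in $(0,t)$. Let $\Sigma(r)$ be the sum over all components. By \eqref{eq:jump} we have $\|\Sigma(r)\|\lesssim\ell(E)$, and by dominated convergence $\Sigma(r)\to0$ as $r\to\infty$. Letting $t\to\infty$ outside $E$ in \eqref{eq:I2}, we find that $G(r)+\Sigma(r)$ is a constant $D$. This proves the theorem.
\end{proof}

For groups, Theorem \ref{thm:main} takes the following form. The necessity statements in (2) and (3) rely on Section \ref{sec:counter}.

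\begin{corollary}\label{cor:groups}
Let $A$ generate a $C_0$-group, and let $\Lambda$ be as in \eqref{eq:decomp}. Then
\begin{enumerate}
\item {\rm(ZC)} holds if and only if $\Lambda$ has uniform density zero;
\item {\rm(WP)} holds if and only if $\sup_{k\in\ZZ}\sum_{n\in\Lambda}(1+|n-k|)^{-1}<\infty$;
\item {\rm(RG)} holds if and only if $\sum_{n\in\Lambda}(1+|n|)^{-1}<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the inner product of \eqref{eq:decomp}, the semigroup generated by $A-(1+\|Q\|)I$ satisfies \eqref{eq:norm} with $M=1$. Apply Theorem \ref{thm:main} and Proposition \ref{prop:compare}.
\end{proof}

Note that the ranks of the $P_n$ play no part. The examples below show that the three properties are distinct.

\begin{example}
Let $A=i\Delta+V$ on $L^2$, where $V$ is a bounded complex potential.

(i) On the sphere $S^d$ we have $-\Lambda=\{k(k+d-1):k\ge0\}$. The $j$th and $k$th of these numbers differ by at least $(j-k)^2$, so (ZC), (WP) and (RG) all hold. Thus any admissible $B$ and $C$, of finite or infinite rank, define a regular system. The same is true on $(0,\pi)$ with Dirichlet conditions.

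(ii) On the square $(0,\pi)^2$ with Dirichlet conditions, $-\Lambda$ consists of the sums of two positive squares. For each prime $p\equiv3\pmod4$ these omit $p-1$ residue classes modulo $p^2$. As the sum of $1/p$ over such primes diverges, $\Lambda$ has uniform density zero, and (ZC) holds. However, $-\Lambda$ contains all primes $p\equiv1\pmod4$, so (WP) and (RG) fail.

(iii) On the cube $(0,\pi)^3$ with Dirichlet conditions, $-\Lambda$ contains every positive $n\equiv3\pmod8$, and all three properties fail.
\end{example}

\begin{example}
The wave equation on an interval has none of the three properties, since $\Lambda$ has positive density. Neither has the heat equation on an interval. Indeed, it does not define a group, and its eigenvalues give rise to infinitely many disjoint intervals of fixed logarithmic length in $E_0$. The zero-class admissibility of the boundary observation of the heat equation, noted in \cite{JPP}, is thus a feature of that particular observation.
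\end{example}

\begin{example}
A group with $\Lambda=\ZZ\cap\bigcup_{n\ge1}[2^n,2^n+n]$ has (RG), but neither (ZC) nor (WP). Next let $A$ be diagonal on $\ell^2$ with eigenvalues $\lambda_n=-2^n+i4^n$, $n\ge1$. Then $S_3$ is covered by the discs $|\lambda-\lambda_n|<2^{n-1}$, so $\ell(E_\omega(3))\lesssim\sum_n2^n/|\lambda_n-i\omega|\lesssim1$. Hence (WP) and (RG) hold, whereas (ZC) fails because $A$ does not generate a group.
\end{example}

\section{Counterexamples}\label{sec:counter}

The proof of Theorem \ref{thm:main} is completed by the following result.

\begin{theorem}\label{thm:nec}
There is an absolute constant $L_0\ge1$ such that the following holds whenever $\|T(t)\|\le e^{-t}$ for $t\ge0$.
\begin{enumerate}
\item If $\sup_\omega\ell(E_\omega(L_0))=\infty$, then there are zero-class admissible $b\in H_{-1}$ and $c\in\LL(D(A),\CC)$ such that $(A,b,c)$ is not well-posed.
\item If $\ell(E_0(L_0))=\infty$, then there are $b\in H_{-1}$ and $c\in\LL(D(A),\CC)$ such that $(A,b,c)$ is well-posed but not regular.
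\end{enumerate}
\end{theorem}

For the rest of this section $M=1$, and $\eps\in(0,\frac1{10}]$ is a small number, to be fixed later. We use the shift model of a contraction semigroup, as is customary in this subject since \cite{JP}.

Let $Y_0$ be the completion of $D(A)$ in the norm $(-2\re\langle Ax,x\rangle)^{1/2}$, and let $C_0:D(A)\to Y_0$ be the inclusion. Then $\int_0^\infty\|C_0T(t)x\|^2dt=\|x\|^2$. So $x\mapsto C_0R(\cdot)x$ is an isometry of $H$ into $H^2(\CC_+;Y_0)$, where $i\RR$ carries the measure $d\xi/2\pi$. We identify $H$ with its image. Then $T(t)f=P_+(e^{tz}f)$, where $P_+$ is the orthogonal projection of $L^2(i\RR)$ onto $H^2$. The orthogonal complement of $H$ is invariant under multiplication by $e^{-tz}$. By the Beurling--Lax--Halmos theorem \cite{RR} it equals $\Theta H^2$, for an operator-valued function $\Theta$ which is inner or zero.

For $s\in\CC_+$ put
\[
\kappa_s(z)=\frac{2\re s}{z+\bar s},\qquad V_s=(A+\bar sI)R(s),\qquad \Omega(A)=\Big\{s\in\CC_+:\inf_{\|f\|=1}\|V_sf\|<\eps\Big\}.
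\]
The set $\Omega(A)$ is open, and hence so is $X(A):=\{\log|s|:s\in\Omega(A)\}$.

\begin{lemma}\label{lem:model}
\begin{enumerate}
\item For each $s\in\Omega(A)$ there is a unit vector $e\in Y_0$ with $\|\Theta(s)^*e\|<\eps$.
\item We have $\log E_\omega(1/\eps)\subseteq X(A-i\omega I)\cup X((A-i\omega I)^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For a unit vector $e\in Y_0$, the projection of $\kappa_se$ onto $H$ is $\kappa_s(e-\Theta\Theta(s)^*e)$, and its squared norm is $2\re s\,(1-\|\Theta(s)^*e\|^2)$. Hence $2\re s\,|\langle f(s),e\rangle|^2\le1-\|\Theta(s)^*e\|^2$ for unit vectors $f\in H$. On the other hand, the definition of $C_0$ gives
\[
2\re s\,\|f(s)\|^2=2\re s\,\|C_0R(s)f\|^2=1-\|V_sf\|^2 .
\]
Choose $f$ with $\|V_sf\|<\eps$, and let $e=f(s)/\|f(s)\|$.

(2) We may take $\omega=0$. Let $s\in\CC_+$. If $s\notin\Omega(A)$ and $\bar s\notin\Omega(A^*)$, then $V_s$ and $V_s^*$ are bounded below by $\eps$. So $V_s$ is invertible, and from $V_s^{-1}=-I-2\re s\,R(-\bar s)$ we get $\rho(-\bar s)\le1/\eps$.
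\end{proof}

Given points $s_j\in\CC_+$, we write
\[
t_j=\log|s_j|,\qquad h_j=\re s_j/|s_j|,\qquad\kappa_j=\kappa_{s_j}.
\]
We call the family \emph{sparse} if the $t_j$ are distinct and
\begin{equation}\label{eq:sparse}
\sum_{k\ne j}\frac{h_k^2}{(t_k-t_j)^2}\le\eps^2\qquad\text{for every }j .
\end{equation}
In that case $|t_k-t_j|\ge\max(h_j,h_k)/\eps$ for $k\ne j$. We also note that, if the open intervals with centres $t_k$ and radii $ah_k$ are disjoint, then by convexity
\begin{equation}\label{eq:convex}
\sum_{k\ne j}\frac{h_jh_k}{(t_k-t_j)^2}\le\frac{h_j}{2a}\int_{|t-t_j|>ah_j}\frac{dt}{(t-t_j)^2}=\frac1{a^2}.
\end{equation}
Sparse families are found by the classical averaging argument for Marcinkiewicz sums.

\begin{lemma}\label{lem:select}
Let $X\subseteq X(A)$ be compact. Then there are finitely many points $s_j\in\Omega(A)$ with $t_j\in X$ and $\sum_jh_j\ge\eps|X|/24$, for which the sums in \eqref{eq:sparse} are at most $\eps^2/2$.
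\end{lemma}

\begin{proof}
By compactness and Vitali's covering lemma, there are finitely many $s_j\in\Omega(A)$ with $t_j\in X$ such that the intervals with centres $t_j$ and radii $2h_j/\eps$ are disjoint and have total length at least $|X|/3$. Thus $\sum h_j\ge\eps|X|/12$. Interchanging the order of summation and using \eqref{eq:convex}, we get
\[
\sum_jh_j\sum_{k\ne j}\frac{h_k^2}{(t_k-t_j)^2}\le\frac{\eps^2}4\sum_kh_k .
\]
Keep those $j$ for which the inner sum is at most $\eps^2/2$. They account for at least half of $\sum h_j$.
\end{proof}

The next proposition is the central step. Up to a uniformly small error, it allows us to treat the points $-\bar s_j$ as if they were eigenvalues of $A$ with orthogonal eigenvectors.

\begin{proposition}\label{prop:real}
There is an absolute constant $c_0$ such that the following holds for all $\eps$ below an absolute bound. Let $s_1,\dots,s_N\in\Omega(A)$ be sparse, and let $\alpha\in\CC^N$. Then there are $b\in H$ and $c\in\LL(H,\CC)$ with $\|b\|_\ad\le c_0\|\alpha\|_\infty$, $\|c\|_\ad\le c_0$ and
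\[
\Big|cR(z)b-\sum_j\alpha_j\kappa_j(z)\Big|\le c_0\,\eps\,\|\alpha\|_\infty,\qquad\re z\ge0 .
\]
\end{proposition}

\begin{proof}
All implied constants in this proof are absolute.

\emph{Step 1: localizing functions.} Define
\[
\phi_j(z)=\kappa_j(z)^2\,\frac z{s_j},\qquad u_j(z)=\frac{2\re s_j}{s_j-z},\qquad\psi_j(z)=-u_j(z)^2\,\frac z{\bar s_j}.
\]
Then $\phi_j\in H^2\cap H^\infty$ and $\phi_j(s_j)=1$. On $i\RR$ we have $u_j=\bar\kappa_j$ and $\psi_j=\bar\phi_j$. Let $\Gamma_j$ be the circle $|z-s_j|=\frac12\re s_j$. A direct estimate gives $|\psi_j|\le24$ on $i\RR\cup\Gamma_j$. Since $(|z|-|s_j|)^2\ge|z||s_j|(\log|z|-t_j)^2$, we also have
\[
|\psi_j(z)|\le\frac{4h_j^2}{(\log|z|-t_j)^2}.
\]
On and inside $\Gamma_j$ we have $|\log|z|-t_j|\le h_j\le\frac12|t_k-t_j|$ for all $k\ne j$; in particular the other $s_k$ lie outside $\Gamma_j$. Suppose either that $z\in\Gamma_j$, or that $z\in i\RR\setminus\{0\}$ and $t_j$ is a nearest point of $\{t_k\}$ to $\log|z|$. In both cases $|\log|z|-t_k|\ge\frac12|t_k-t_j|$, so \eqref{eq:sparse} yields
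\begin{equation}\label{eq:psi}
|\psi_j(z)|\le24,\qquad\sum_{k\ne j}|\psi_k(z)|\le16\eps^2 .
\end{equation}

\emph{Step 2: the system.} Choose $e_j$ for $s_j$ by Lemma \ref{lem:model}, and let $f_j=\kappa_j(e_j-\Theta\Theta(s_j)^*e_j)\in H$. On $\CC_+$, and almost everywhere on $i\RR$,
\begin{equation}\label{eq:fj}
\|f_j(z)-\kappa_j(z)e_j\|\le2\eps,\qquad\|f_j(z)\|\le4 .
\end{equation}
For $a\in\CC^N$, to be determined, put
\begin{equation}\label{eq:vw}
v=\sum_j\phi_je_j,\qquad w=\sum_ja_j\bar\phi_jf_j,\qquad cf=\langle f,v\rangle_{H^2},\qquad b=P_+w .
\end{equation}
Each $\bar\phi_jf_j$ is orthogonal to $\Theta H^2$, so $b\in H$. For $f\in H$ we have $cT(t)f=\langle e^{tz}f,v\rangle_{L^2}$ and $\langle T(t)b,f\rangle=\langle e^{tz}w,f\rangle_{L^2}$. Plancherel's theorem and \eqref{eq:psi} therefore give
\[
\|c\|_\ad\le\|v\|_\infty\lesssim1,\qquad\|b\|_\ad\le\|w\|_\infty\lesssim\|a\|_\infty .
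\]
Likewise $cT(t)b=\langle e^{tz}w,v\rangle_{L^2}$, so that $G:=cR(\cdot)b=P_+\langle w,v\rangle_{Y_0}$. As $\kappa_j$ is a multiple of the reproducing kernel at $s_j$, we have $P_+(\bar\phi_j^2\kappa_j)=\kappa_j$. It follows that
\[
G=\sum_ja_j\kappa_j+P_+F,\qquad F=\sum_{j,k}a_j\psi_j\psi_k\langle f_j,e_k\rangle_{Y_0}-\sum_ja_j\psi_j^2\kappa_j .
\]
By \eqref{eq:psi} and \eqref{eq:fj}, $|F|\lesssim\eps\|a\|_\infty$ almost everywhere on $i\RR$, and on every $\Gamma_j$.

\emph{Step 3: correcting the coefficients.} Since $P_+$ is unbounded on $L^\infty$, the function $P_+F$ need not be small. We show that it is close to a combination of the $\kappa_j$ with small coefficients.

The function $F$ is meromorphic on $\CC_+$, with poles of order at most four at the $s_j$ and no others. Its principal part at $s_j$ has the form $\Pi_j=u_j\,q_j(u_j)$, with $q_j$ a polynomial of degree at most three. The coefficients of $q_j$ depend linearly on $a$, and by Cauchy's estimates on $\Gamma_j$ they are $O(\eps\|a\|_\infty)$. We have $F-\sum\Pi_j\in H^2$ and $\Pi_j\perp H^2$, so $P_+F=F-\sum\Pi_j$. Define a linear map $\Xi$ on $\CC^N$ by
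\[
(\Xi a)_j=-\frac{\bar s_j}{s_j}\,q_j(u_j(0)).
\]
Since $|u_j|\le2$ on $i\RR$, we have $\|\Xi a\|_\infty\lesssim\eps\|a\|_\infty$. Now
\[
u_j\,(u_j-u_j(0))=u_j^2\,\frac z{s_j},\qquad u_j-\frac{\bar s_j}{s_j}\kappa_j=u_j\kappa_j\frac z{s_j},
\]
and both of these functions have modulus $|\psi_j|$ on $i\RR$. Consequently $|\Pi_j+(\Xi a)_j\kappa_j|\lesssim\eps\|a\|_\infty|\psi_j|$ there. Summing over $j$ and using \eqref{eq:psi}, we obtain
\[
\Big|G-\sum_j(a+\Xi a)_j\kappa_j\Big|\lesssim\eps\|a\|_\infty
\]
on $i\RR$. The function on the left lies in $H^2$, so the estimate extends to $\CC_+$. For small $\eps$ the norm of $\Xi$ on $\ell^\infty$ is at most $\frac12$, and we take $a=(I+\Xi)^{-1}\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Fix $\eps$ so small that Proposition \ref{prop:real} applies and $c_0\eps\le\frac1{16}$, and put $L_0=1/\eps$. The preceding results apply equally to $A-i\omega I$ and to its adjoint. Passing to the adjoint interchanges $b$ and $c$, and replaces $G(s)$ by $\overline{G(\bar s)}$.

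(1) Let $\mathfrak B$ and $\mathfrak C$ be the closures of $H$ and of $\LL(H,\CC)$ in the Banach spaces of admissible control vectors and admissible functionals. Their elements are zero-class admissible, because $K_\eta(c)\le K_\eta(c')+\|c-c'\|_\ad$. Suppose that $(A,b,c)$ is well-posed for all $(b,c)\in\mathfrak B\times\mathfrak C$. Then the continuous bilinear forms
\[
(b,c)\mapsto G(s)-G(1)=(1-s)\,cR(s)R(1)b,\qquad s\in\CC_+,
\]
are pointwise bounded, and hence uniformly bounded. For bounded $b$ and $c$ we have $cR(r)b\to0$ as $r\to\infty$. So there is a constant $M_2$ such that
\begin{equation}\label{eq:ubp}
|cR(i\omega)b|\le M_2\|b\|_\ad\|c\|_\ad,\qquad b\in H,\quad c\in\LL(H,\CC),\quad\omega\in\RR .
\end{equation}
By Lemmas \ref{lem:model} and \ref{lem:select}, for suitable $\omega$ there are finite sparse families in $\Omega(A-i\omega I)$ or in $\Omega((A-i\omega I)^*)$ with $\sum h_j$ as large as we please. Apply Proposition \ref{prop:real} with $\alpha_j=\bar s_j/|s_j|$, so that $\alpha_j\kappa_j(0)=2h_j$. This gives bounded $b$ and $c$ with $\|b\|_\ad,\|c\|_\ad\le c_0$ and $|cR(i\omega)b|\ge2\sum h_j-1$, contradicting \eqref{eq:ubp}.

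(2) By Lemma \ref{lem:model}, after passing to $A^*$ if necessary, $X(A)\cap(\tau,\infty)$ has infinite measure for every $\tau$. We first construct a Blaschke product without a limit at $+\infty$, in the manner of Frostman \cite{Fr}.

For any $\tau$, Lemma \ref{lem:select} provides a finite family in $\Omega(A)$ with $t_j>\tau$ and $\sum h_j\ge2$, for which the sums in \eqref{eq:sparse} are at most $\eps^2/2$. After discarding some points, we may assume that the $\im s_j$ are all nonnegative or all nonpositive, and that $\sum\arcsin h_j\in[\frac\pi4,\frac{3\pi}4]$. We call such a family a block. Its Blaschke product
\[
\beta(z)=\prod_j\frac{1-z/s_j}{1+z/\bar s_j}
\]
satisfies $\beta(\infty)=\exp(\pm2i\sum\arcsin h_j)$, so $|\beta(\infty)-1|\ge\sqrt2$. As $\sum h_j\le3$, we also have $|\beta(z)-1|\le12e^{-\tau}|z|$ when $\re z\ge0$ and $|z|\le e^\tau/2$.

Choose blocks successively, with Blaschke products $\beta_n$, and put $\BB_n=\beta_1\cdots\beta_n$. After the $n$th block choose $r_n\ge r_{n-1}+1$, starting from $r_0=0$, with $|\BB_n(r_n)-\BB_n(\infty)|\le2^{-n}$. Then take the next block so far out that $|\beta_{n+1}(z)-1|\le2^{-n}$ for $z\in\CC_+$, $|z|\le r_n$, and that its numbers $t_j$ exceed all earlier ones by at least $10\cdot2^n/\eps$. The last requirement makes the union of the blocks sparse. The $\BB_n$ converge on $\CC_+$ to a function $\BB$ with $|\BB|\le1$ and $\BB(r_n)-\BB_n(\infty)\to0$. Hence
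\begin{equation}\label{eq:nolimit}
\liminf_{n\to\infty}|\BB(r_{n+1})-\BB(r_n)|\ge\sqrt2 .
\end{equation}

Expand $\BB_n-\BB_n(\infty)=\sum\alpha_j\kappa_j$ in partial fractions. By \eqref{eq:convex} with $a=1/(2\eps)$,
\[
|\alpha_j|^2=\prod_{k\ne j}\Big(1+\frac{4\re s_j\re s_k}{|s_j-s_k|^2}\Big)\le\exp\Big(\sum_{k\ne j}\frac{4h_jh_k}{(t_j-t_k)^2}\Big)\le e^{16\eps^2}\le4 .
\]
Proposition \ref{prop:real} now gives $b_n$ and $c_n$, with uniformly bounded admissibility norms, such that $G_n=c_nR(\cdot)b_n$ satisfies
\begin{equation}\label{eq:Gn}
|G_n-\BB_n+\BB_n(\infty)|\le\tfrac18\qquad\text{on }\CC_+ .
\end{equation}

We choose each $e_j$ once and for all. By \eqref{eq:psi}, the functions $v_n$ of \eqref{eq:vw} then converge pointwise and boundedly on $i\RR$. Since $c_nR(s)f=\langle f,v_n/(z+\bar s)\rangle_{L^2}$, the functionals $c_nR(s)$ converge in norm for each $s\in\CC_+$, and the limit is $cR(s)$ for some $c\in\LL(D(A),\CC)$. By \eqref{eq:weiss}, a subsequence of $(R(1)b_n)$ converges weakly to $R(1)b$ for some $b\in H_{-1}$. Fatou's lemma shows that $b$ and $c$ are admissible. Along the subsequence,
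\[
G_n(s)-G_n(1)=(1-s)\,c_nR(s)R(1)b_n\longrightarrow(1-s)\,cR(s)R(1)b=:G(s),
\]
and $G$ is a transfer function of $(A,b,c)$. By \eqref{eq:Gn} we have $|G-\BB+\BB(1)|\le\frac14$ on $\CC_+$. Thus $G$ is bounded, and by \eqref{eq:nolimit} it has no limit along the positive real axis.
\end{proof}

\end{document}
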